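# ON THE COOPERATION GAIN OF DIFFUSION LEARNERS UNDER THE HINGE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For smooth strongly convex risks, diffusion over any connected network of $N$ learners can divide the asymptotic excess-risk of every node by $N$. We show that this guarantee does not extend to the support-vector machine (SVM), and we find what replaces it. We assume identically distributed data with finite support, a nondegenerate kink at the optimizer, the standard $1/i$ step-size, and a fixed primitive left-stochastic combination matrix. For every such matrix, we bound the asymptotic excess-risk of the worst node from above and below by one random-walk quantity.

For each large $N$, we give a four-point data set on which centralized processing gains order $N$. On these data, every connected network can gain order $N^{1/3}$, and no weights do better on a path. On a star, doubly-stochastic weights gain only a constant, while the best left-stochastic weights gain order $N^{2/5}$. We also give two examples on the ring. In one, averaging over nodes and time does not recover the loss. In the other, the large-network constant is given exactly by Airy zeros.

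*Index Terms*— diffusion adaptation, support-vector machine, excess-risk, lower bounds, combination matrix.

## 1. INTRODUCTION

Consider $N$ learners on a connected graph. At time $i$, learner $k$ observes a feature vector $h_{k,i}\in\mathbb R^M$ and a label $y_{k,i}=\pm1$. The products $z_{k,i}=y_{k,i}h_{k,i}$ are independent copies of one random vector $z$. The learners seek the minimizer $w^o$ of

$$J(w)\triangleq\frac\rho2\|w\|^2+\mathbb E\max(0,1-z^{\mathsf T}w)\qquad\text{[SVM risk]}\tag{1}$$

where $\rho>0$. Their estimates $w_{k,i}$ are judged by

$$\mathrm{ER}_k(i)\triangleq\mathbb E J(w_{k,i})-J(w^o),\qquad \mathrm{ER}(i)\triangleq\max_k\mathrm{ER}_k(i)\qquad\text{[excess-risk]}\tag{2}$$

Towfic, Chen and Sayed [1] analyzed diffusion for strongly convex risks with bounded Hessians; the exact constant appears in [2]. They found that every node has excess-risk proportional to $\|r\|^2/i$, where $r$ is the Perron vector of the combination matrix. Doubly-stochastic weights are therefore optimal, and they deliver the centralized $N$-fold gain on every connected graph.

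The motivating example of [1] is the SVM risk (1). It need not have a Hessian, and the simulations of [1] use the logistic loss in its place. We ask how much of the $N$-fold gain survives for the SVM itself.

The answer depends on a ratio $\varepsilon$, the size of the kink at $w^o$ divided by the size of the gradient noise. Under the assumptions of Sec. 2, and up to factors that depend on a condition number of the data, we prove the following.

- For every primitive left-stochastic matrix, $\|r\|^2$ is replaced by a quantity that sees the network only over a finite horizon (Theorem 1).
- Centralized processing gains at least $\min(N,\varepsilon^{-2})$. The largest gain that diffusion can guarantee on all connected graphs is $\min(N,\varepsilon^{-2/3})$. Doubly-stochastic weights can be polynomially worse than the best weights (Theorem 2).
- For explicit data on vertex-transitive networks, the loss persists after averaging over all nodes and over time (Theorem 3).
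- For explicit data on large rings, the transition from linear gain to saturation has a closed form (Theorem 4).

For smooth risks, the disappearance of the topology from the leading term is well established [2–4], and recent work sharpens the remaining terms [5]. For nonsmooth strongly convex risks, [6, 7] give upper bounds with network-dependent constants, and [8, 9] bound the last iterate at each node. These results control the dependence on time or step-size, but do not determine the gain from cooperation. The closest lower bound is due to Olshevsky [10]. It shows persistent network dependence for noiseless subgradients with step-size $1/\sqrt i$, on one family of graphs whose nodes have different objectives. To our knowledge, matching bounds for the SVM with identically distributed data have not been given before.

Our network quantity is related to the effective number of neighbors of [11] and to the discounted noise fields of [12]. Cube-root exponents and Airy zeros are familiar for Brownian paths in linear potentials [13, 14].

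## 2. DISTRIBUTED FORMULATION AND ALGORITHM

Let $q(w,z)\triangleq\rho w-z\,\mathbb I[z^{\mathsf T}w<1]$, whose mean is a subgradient of $J$. We run the strategy of [1] with the step-size of [15].

**Algorithm 1 (Diffusion SVM).** Fix a primitive matrix $A=[a_{\ell k}]$ with non-negative entries and unit column sums, where $a_{\ell k}=0$ unless $\ell=k$ or the two nodes are neighbors. Set $w_{k,0}=0$ and $\mu_i=1/(\rho i)$. For $i\ge1$:

$$\psi_{k,i}=w_{k,i-1}-\mu_i\,q(w_{k,i-1},z_{k,i})\qquad\text{[adaptation]}\tag{3}$$

$$w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}\qquad\text{[aggregation]}\tag{4}$$

The Perron vector satisfies $Ar=r$ and $\mathbb 1^{\mathsf T}r=1$. The non-cooperative learner is the case $N=1$. The centralized learner is the case $A=\mathbb 1\mathbb 1^{\mathsf T}/N$.

**Assumption 1.** *The distribution of $z$ has finite support.* ■

This covers sampling from any data set. To describe the risk near $w^o$, let $\zeta(x,z)=z$ if $z^{\mathsf T}w^o<1$, or if $z^{\mathsf T}w^o=1$ and $z^{\mathsf T}x<0$. Let $\zeta(x,z)=0$ otherwise. Define

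$$s(x)\triangleq\rho w^o-\mathbb E\zeta(x,z),\qquad v(x,z)\triangleq\mathbb E\zeta(x,z)-\zeta(x,z),\qquad f(x)\triangleq s(x)^{\mathsf T}x.$$

By Assumption 1, there is $\delta>0$ such that, for $\|x\|\le\delta$,

$$q(w^o+x,z)=\rho x+s(x)+v(x,z),\qquad J(w^o+x)-J(w^o)=f(x)+\frac\rho2\|x\|^2.\tag{5}$$

Let $V$ be the span of the data points on the margin $z^{\mathsf T}w^o=1$, and let $\Pi$ be the orthogonal projection onto $V$. Both $s$ and $v$ are unchanged when $x$ is replaced by a positive multiple of $\Pi x$.

Optimality of $w^o$ gives $f\ge0$. Since $f(x)=s(0)^{\mathsf T}x$ on $V^\perp$, it follows that $s(0)\in V$. Hence $s(x)\in V$ and $f(x)=f(\Pi x)$ for all $x$. The component $(I-\Pi)v(x,z)$ does not depend on $x$, and we denote its second moment by $\sigma_\perp^2$.

**Assumption 2.** *We have $V\ne\{0\}$. There are constants $g,\sigma>0$ and $\kappa\ge1$, with $\varepsilon\triangleq g/\sigma\le1/2$, such that for all $u\in V$:*

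$$\|s(u)\|\le g,\qquad \|v(u,z)\|\le\sigma,\qquad \mathbb E\|\Pi v(u,z)\|^2\ge\sigma^2/\kappa^2,\tag{6}$$

$$f(u)\ge g\|u\|/\kappa.\tag{7}$$

■

Such constants exist, for instance, under two conditions. First, the margin points have dual variables strictly between their bounds. Second, two points that violate the margin have different projections on $V$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\kappa$. In limits $i\to\infty$, the data and the network are fixed.

**Example 1.** Take $0<\varepsilon\le1/4$, $0<\alpha\le1/2$ and $\rho=1/4+\alpha\varepsilon$. Let $z$ have the following distribution:

| $z$ | $(1,0)$ | $(2,0)$ | $(\frac12,\frac12)$ | $(\frac12,-\frac12)$ |
|---|---|---|---|---|
| probability | $\varepsilon$ | $\frac12-\varepsilon$ | $\frac14$ | $\frac14$ |

At the point $(1,0)$, the space $V$ is the first axis, which we identify with $\mathbb R$. There

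$$s(u)=\alpha\varepsilon-\varepsilon\,\mathbb I[u<0].\tag{8}$$

Thus $f(u)\ge\alpha\varepsilon|u|$, which confirms that $w^o=(1,0)$. The variance of $\Pi v$ is $\frac1{16}+(\frac\varepsilon2-\varepsilon^2)\mathbb I[u<0]$, and $\sigma_\perp^2=1/8$. Assumption 2 holds with $g=\varepsilon$, $\sigma=1$ and $\kappa=\max(4,1/\alpha)$. ■

## 3. CONVERGENCE AND THE SCALED ERROR

We first reduce the algorithm to a time-invariant recursion. Write $x_{k,j}=w_{k,j}-w^o$. Given a final time $i$, let $n=\lfloor\sqrt i\rfloor$ and $U_{k,n}=\rho n\,x_{k,n}$. For $j>n$, define

$$U_{k,j}=\sum_\ell a_{\ell k}\big[U_{\ell,j-1}-s(U_{\ell,j-1})-v(U_{\ell,j-1},z_{\ell,j})\big].\tag{9}$$

The projection $u_{k,j}\triangleq\Pi U_{k,j}$ obeys the same recursion with $\Pi v$ in place of $v$.

**Lemma 1.** *Under Assumption 1, as $i\to\infty$,*

$$\rho i\,\mathrm{ER}_k(i)=\mathbb E f(u_{k,i})+\frac{\mathbb E\|u_{k,i}\|^2}{2i}+\frac{\sigma_\perp^2\|r\|^2}{2}+o(1),\tag{10}$$

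$$\rho i\,\mathbb E\,\Pi x_{k,i}=\mathbb Eu_{k,i}+o(1).\tag{11}$$

*Proof.* By induction $\|w_{k,j}\|\le\max\|z\|/\rho$, so $q$ is bounded along the iterates. Let $m_p(j)=\max_k\mathbb E\|x_{k,j}\|^{2p}$ for integers $p\ge0$. Strong convexity gives $x^{\mathsf T}\mathbb Eq(w^o+x,z)\ge\rho\|x\|^2$. Expanding $\|x-\mu_jq\|^{2p}$ and applying Jensen's inequality to (4), we get for $p\ge1$ and $j\ge2p$

$$m_p(j)\le\Big(1-\frac{2p}j\Big)m_p(j-1)+O\big(j^{-2}m_{p-1}(j-1)+j^{-2p}\big).$$

Induction on $p$ and $j$ yields $m_p(j)=O(j^{-p})$.

Take $p=5$. By a union bound, $\|x_{k,j}\|\le\delta$ for all $k$ and all $j\ge n$, except with probability $O(n^{-4})=O(i^{-2})$. Outside the exceptional event, (5) gives $U_{k,j}=\rho j\,x_{k,j}$, and so

$$\rho i\,[J(w_{k,i})-J(w^o)]=f(u_{k,i})+\|U_{k,i}\|^2/(2i).$$

Both sides, as well as $U_{k,i}$ and $\rho i\,x_{k,i}$, are always $O(i)$. The exceptional event therefore contributes $o(1)$ to each expectation. This proves (11).

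Finally, $(I-\Pi)U$ follows a linear recursion with independent noise. With $e_k$ the $k$-th basis vector,

$$\mathbb E\|(I-\Pi)U_{k,i}\|^2=O(n)+\sigma_\perp^2\sum_{j=1}^{i-n}\|A^je_k\|^2.$$

Since $A^je_k\to r$, (10) follows. ■

## 4. EXCESS-RISK ANALYSIS

### 4.1. Asymptotic Performance

The vector $A^je_k$ is the law after $j$ steps of a walk that starts at $k$ and moves from $k'$ to $\ell$ with probability $a_{\ell k'}$. Define

$$G(t)\triangleq\max_k\sum_{j=1}^t\|A^je_k\|^2,\qquad \tau\triangleq\min\{t\in\mathbb N,\ t\ge1:\ G(t)\le\varepsilon^2t^2\}.\tag{12}$$

Each $A^te_k$ is a probability vector, and $r=\sum_kr_kA^je_k$. Convexity of $\|\cdot\|^2$ therefore gives

$$G(t+t')\le G(t)+G(t'),\qquad t\|r\|^2\le G(t)\le t.\tag{13}$$

In $t$ steps of (9), the noise moves a node by about $\sigma\sqrt{G(t)}$, while the kink pulls it back by about $gt$. The two effects balance at $t=\tau$. The step-size multiplies both, so this horizon does not grow as the step-size decays.

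**Theorem 1.** *Let Assumptions 1–2 hold. For every primitive left-stochastic $A$, the quantity $\mathcal E(i)\triangleq\rho i\,\mathrm{ER}(i)-\sigma_\perp^2\|r\|^2/2$ satisfies*

$$\boxed{\,c\,g^2(\tau-1)\le\liminf_{i\to\infty}\mathcal E(i)\le\limsup_{i\to\infty}\mathcal E(i)\le C\,g^2\tau\,}\tag{14}$$

*If the step-size is changed to $\mu/i$ with any $\mu>1/(2\rho)$, we still have $\liminf_i\rho i\,\mathrm{ER}(i)\ge cg^2(\tau-1)$.*

*Proof.* See Appendix A. ■

The bounds match in order whenever $\tau\ge2$, that is, whenever some column of $A$ has norm greater than $\varepsilon$. For fixed $A$ we have $G(t)/t\to\|r\|^2$, so $\varepsilon^2\tau\to\|r\|^2$ as $\varepsilon\to0$. The law of [1] is thus recovered, in order of magnitude, as the kink vanishes.

### 4.2. Best Possible Gain for Diffusion

Let $\Gamma$ be any limit point, as $i\to\infty$, of the non-cooperative excess-risk divided by $\mathrm{ER}(i)$. A single learner has $\tau=\lceil\varepsilon^{-2}\rceil\ge4$, so its excess-risk has order $\sigma^2/(\rho i)$. Moreover, (12)–(13) give $\|r\|^2\le\varepsilon^2\tau$, so $\sigma_\perp^2\|r\|^2\le g^2\tau$. Theorem 1 then implies

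$$\Gamma\ge\frac c{\varepsilon^2\tau},\qquad\text{and}\qquad\Gamma\le\frac C{\varepsilon^2\tau}\ \text{ if }\tau\ge2.\tag{15}$$

The centralized learner has $\tau=\lceil1/(\varepsilon^2N)\rceil$, and hence $\Gamma\ge c\min(N,\varepsilon^{-2})$.

**Theorem 2.** *Let Assumptions 1–2 hold and $N\ge2$. Let $A$ range over the matrices allowed in Algorithm 1.*

*(a) If some node has at most $d<\varepsilon^{-2}$ neighbors, counting itself, then $\Gamma\le C\sqrt d/\varepsilon$ for every $A$.*

*(b) Every connected graph admits an $A$, depending on $\varepsilon$, with $\Gamma\ge c\min(N,\varepsilon^{-2/3})$. On the path, every $A$ has $\Gamma\le C\min(N,\varepsilon^{-2/3})$.*

*(c) On the star with $N\ge\varepsilon^{-2}$ nodes, every doubly-stochastic $A$ has $\Gamma\le C$. The best left-stochastic matrices have $\Gamma\asymp\varepsilon^{-4/5}$.*

*Proof.* See Appendix B. ■

For a fixed data set, lengthening a path beyond $\varepsilon^{-2/3}$ nodes therefore improves the best gain by at most a constant factor. When $\varepsilon=N^{-1/2}$, part (a) shows that a gain of order $N$ requires every node to have order $N$ neighbors.

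**Table 1.** Order of the gain in Example 1 with fixed $\alpha$ and $\varepsilon=N^{-1/2}$.

| Network | Weights | Gain $\Gamma$ |
|---|---|---|
| centralized | uniform | $N$ |
| 3-dimensional torus | Metropolis | $N^{1/2}$ |
| 2-dimensional torus | Metropolis | $(N/\log N)^{1/2}$ |
| ring | Metropolis | $N^{1/3}$ |
| path | best left-stochastic | $N^{1/3}$ |
| star | best left-stochastic | $N^{2/5}$ |
| star | any doubly-stochastic | $1$ |

The Metropolis rows follow from (15) and the standard estimate $\|A^te_k\|^2\asymp t^{-D/2}+1/N$ on a $D$-dimensional torus with equal sides. For a smooth risk, each of these networks attains gain $N$.

### 4.3. Averaging the Iterates

One might hope to remove the loss by averaging. At an asymmetric kink, however, the local fluctuations create a bias that all nodes share.

**Theorem 3.** *There are absolute constants $\alpha\in(0,1/2]$ and $c>0$ for which Example 1 has the following property, for every $\varepsilon\le1/4$. Let $A$ be invariant under a transitive group of permutations of the nodes, with $\tau\ge2$. Let $\hat w_i$ be a deterministic convex combination of $\{w_{k,j}:k\le N,\ j\le i\}$ that gives weight $o(1/i)$ to each fixed time $j$. Then*

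$$\liminf_{i\to\infty}\rho i\,\big[\mathbb EJ(\hat w_i)-J(w^o)\big]\ge c\,\varepsilon^2\tau.\tag{16}$$

*Proof.* See Appendix C. ■

This covers suffix averages and weights proportional to $j$, even when a server averages over the whole network. On the Metropolis ring with $\varepsilon=N^{-1/2}$, all such outputs have excess-risk at least of order $1/(N^{1/3}i)$. The centralized learner attains order $1/(Ni)$.

## 5. AN EXACT SOLUTION ON THE RING

Let $\gamma_1<\gamma_2<\cdots$ be the absolute values of the zeros of the Airy function $\mathrm{Ai}$ and of its derivative, listed together. Thus $\gamma_1\approx1.019$ and $\gamma_2\approx2.338$. These are the eigenvalues of $-d^2/dx^2+|x|$. Define

$$\Psi(\Lambda)\triangleq\frac{2\Lambda}3\cdot\frac{\sum_n\gamma_ne^{-\Lambda\gamma_n}}{\sum_ne^{-\Lambda\gamma_n}}.\tag{17}$$

**Theorem 4.** *Fix $\Lambda>0$. Run Algorithm 1 on the $N$-node ring with Metropolis weights $1/3$. Use Example 1 with $\alpha=1/2$ and $12\varepsilon^2N^3=\Lambda^3$. Then, at every node,*

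$$\boxed{\,\lim_{N\to\infty}\ \limsup_{i\to\infty}\ \rho Ni\,\mathrm{ER}_k(i)=\frac{2+\Psi(\Lambda)}{32}\,}\tag{18}$$

*The same holds with $\liminf$ in place of $\limsup$.*

*Proof.* See Appendix D. ■

Since $\gamma_n\sim(3\pi n/4)^{2/3}$, we have $\Psi(\Lambda)\to1$ as $\Lambda\to0$. The right side of (18) then becomes $3/32$, half the noise power at $w^o$. This is the value that the smooth formula of [2] gives for the Hessian $\rho I$.

As $\Lambda\to\infty$, we have $\Psi(\Lambda)\sim2\gamma_1\Lambda/3$. Because $\Lambda$ is proportional to $N\varepsilon^{2/3}$, this growth cancels the factor $N$ in (18).

## 6. CONCLUSION

The $N$-fold gain of diffusion, and the optimality of doubly-stochastic weights, both fail for SVM risks with a nondegenerate kink. For such risks, the best gain that can be guaranteed on all connected graphs has order $\min(N,\varepsilon^{-2/3})$, for a fixed condition number. These limits are asymptotic in time and concern recursion (3)–(4) with fixed weights and a common step-size. They do not cover strategies that exchange raw data or use growing batches, or distributions with no mass on the margin.

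## 7. REFERENCES

[1] Z. J. Towfic, J. Chen, and A. H. Sayed, "On the generalization ability of distributed online learners," in *Proc. IEEE MLSP*, 2012.

[2] Z. J. Towfic, J. Chen, and A. H. Sayed, "Excess-risk of distributed stochastic learners," arXiv:1302.1157.

[3] S. Pu, A. Olshevsky, and I. Ch. Paschalidis, "Asymptotic network independence in distributed stochastic optimization for machine learning," arXiv:1906.12345.

[4] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[5] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[6] N. D. Vanli, M. O. Sayin, and S. S. Kozat, "Stochastic subgradient algorithms for strongly convex optimization over distributed networks," arXiv:1409.8277.

[7] B. Ying and A. H. Sayed, "Performance limits of stochastic sub-gradient learning, Part II: Multi-agent case," arXiv:1704.06025.

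[8] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[9] H. Wu, C. Yin, and Y. Dai, "Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods," arXiv:2612.01916.

[10] A. Olshevsky, "Asymptotic network independence and step-size for a distributed subgradient method," arXiv:2003.06739.

[11] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," arXiv:2206.03093.

[12] X. Li, Q. Lei, and W. B. Wu, "Beyond Gaussian calibration: Local inference in decentralized SGD," arXiv:2611.28370.

[13] P. L. Ferrari and H. Spohn, "Constrained Brownian motion: Fluctuations away from circular and parabolic barriers," *Ann. Probab.*, vol. 33, 2005.

[14] L. A. Shepp, "On the integral of the absolute value of the pinned Wiener process," *Ann. Probab.*, vol. 10, 1982.

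[15] S. Shalev-Shwartz, Y. Singer, and N. Srebro, "Pegasos: Primal estimated sub-gradient solver for SVM," in *Proc. ICML*, 2007.

[16] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[17] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[18] Y. Nonaka, H. Ono, K. Sadakane, and M. Yamashita, "The hitting and cover times of Metropolis walks," *Theoret. Comput. Sci.*, vol. 411, 2010.

[19] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, 1992.

[20] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[21] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

## A. PROOF OF THEOREM 1

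**Lemma 2.** *For all sufficiently large $i$ and all $j\in[i/2,i]$:*

*(a) $\mathbb E\|u_{k,j}\|^2\le Cg^2\tau^2$ at every node $k$.*

*(b) If $\tau\ge2$, then $\mathbb P(\|u_{k,j}\|\ge cg\tau)\ge c$ at some node $k$. This part does not use (7).*

*Proof.* Relabel an arbitrary starting time as $0$, and let $\mathbb E_0$ and $\mathbb P_0$ be conditional on the past at that time. The noise accumulated afterwards is

$$Y_{k,t}=-\sum_{j=1}^t\sum_\ell(A^{t-j+1})_{\ell k}\,\Pi v(u_{\ell,j-1},z_{\ell,j}).$$

Ordered by $(j,\ell)$, its terms are martingale differences.

We use [16, Thm. 3.5]. If a martingale in a Hilbert space starts at zero and has increments bounded in norm by $b_m$, then its norm is at least $y$ with probability at most $2\exp(-y^2/(2\sum b_m^2))$. Hence

$$\mathbb P_0(\|Y_{k,t}\|\ge y)\le2\exp\Big(-\frac{y^2}{2\sigma^2G(t)}\Big).\tag{19}$$

The remainder $X=u-Y$ satisfies $X_{k,0}=u_{k,0}$ and

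$$X_{k,t}=\sum_\ell a_{\ell k}\big[X_{\ell,t-1}-s(u_{\ell,t-1})\big].\tag{20}$$

**(a)** We apply an exponential drift argument, in the manner of [17], over blocks of length $L=K\tau$. Set $\theta=1/(gL)$. By (12)–(13), $\theta^2\sigma^2G(L)\le1/K$. By (19), we can choose an integer $K\ge\kappa$, depending only on $\kappa$, so that for all $k$ and all $t\le L$,

$$\mathbb E_0e^{\theta\|Y_{k,t}\|}\le e^{1/(4\kappa)},\qquad\mathbb E_0e^{8\kappa\theta\|Y_{k,t}\|}\le2.\tag{21}$$

Consider one node at one time, with $u=X+Y$ and $s=s(u)$. Assumption 2 gives

$$s^{\mathsf T}X=f(u)-s^{\mathsf T}Y\ge g\|X\|/\kappa-2g\|Y\|.$$

Therefore

$$\|X-s\|^2\le\|X\|^2-2g\|X\|/\kappa+g(4\|Y\|+g).$$

If $\|X\|\ge\kappa(4\|Y\|+g)$, this implies $\|X-s\|\le\|X\|-g/(2\kappa)$. Otherwise we use $\|X-s\|\le\|X\|+g$, together with $e^{1/L}-e^{-1/(2\kappa L)}\le3/L$ and $e^{\kappa/L}\le3$. In both cases

$$e^{\theta\|X-s\|}\le e^{-1/(2\kappa L)}e^{\theta\|X\|}+\frac9Le^{4\kappa\theta\|Y\|}.\tag{22}$$

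Apply Jensen's inequality to (20) and iterate (22):

$$e^{\theta\|X_{k,L}\|}\le e^{-1/(2\kappa)}\sum_\ell(A^L)_{\ell k}e^{\theta\|u_{\ell,0}\|}+\frac9L\sum_{t=0}^{L-1}\sum_\ell(A^{L-t})_{\ell k}e^{4\kappa\theta\|Y_{\ell,t}\|}.$$

Multiply by $e^{\theta\|Y_{k,L}\|}$ and take expectations. Using (21), with Cauchy–Schwarz for the last sum,

$$\max_k\mathbb Ee^{\theta\|u_{k,L}\|}\le e^{-1/(4\kappa)}\max_k\mathbb Ee^{\theta\|u_{k,0}\|}+18.$$

In the original time labels, concatenate blocks that begin in $[n,n+L)$ and end at $j$. The initial exponential moment is $e^{O(\sqrt i)}$, and the number of blocks grows linearly in $i$. So $\mathbb Ee^{\theta\|u_{k,j}\|}\le C$ for large $i$, which proves (a).

**(b)** Now let $K=\lceil16\kappa^2\rceil$ and $t=\lceil(\tau-1)/K\rceil$. Start $t$ steps before time $j$, and let $k$ attain the maximum in $G(t)$. By (13) and the minimality of $\tau$,

$$b^2\triangleq\sigma^2G(t)\ge\sigma^2G(\tau-1)/K>g^2(\tau-1)^2/K.$$

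By (20), $u_{k,t}=B+Y_{k,t}+D$. Here $B=\sum_\ell(A^t)_{\ell k}[u_{\ell,0}-s(u_{\ell,0})]$ is known at time $0$, and $\|D\|\le g(t-1)\le g(\tau-1)/K$.

For $Z=\|B+Y_{k,t}\|^2$, conditions (6) and (19) give

$$\mathbb E_0Z\ge\|B\|^2+b^2/\kappa^2,\qquad\mathbb E_0Z^2\le8\|B\|^4+128b^4\le128\kappa^4(\mathbb E_0Z)^2.$$

By the Paley–Zygmund inequality, $Z\ge\mathbb E_0Z/4$ with probability at least $1/(256\kappa^4)$. On that event,

$$\|u_{k,t}\|\ge\frac b{2\kappa}-\frac{g(\tau-1)}K\ge\frac{g(\tau-1)}{4\kappa\sqrt K}.$$

Since $\tau-1\ge\tau/2$, (b) follows. ■

Substituting Lemma 2 and $g\|u\|/\kappa\le f(u)\le g\|u\|$ into (10) proves (14).

For the step-size $\mu_i=\mu/i$, we may assume $\tau\ge2$. The iterates remain bounded, and

$$m_1(i)\le(1-2\rho\mu/i)\,m_1(i-1)+O(i^{-2})$$

for large $i$. Hence $m_1(i)\to0$. With probability $1-o(1)$, the iterates during $[i-t,i]$ stay within $\delta$ of $w^o$ and agree with those generated by formula (5) from time $i-t$.

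For the latter iterates, $\Pi x_{k,i}/\mu_i$ has the decomposition in (b). Each noise and drift weight is multiplied by a deterministic factor $1+o(1)$, and $B$ is still known at the start. The same argument gives $\mathrm{ER}_k(i)\ge c\mu_ig^2\tau$ for large $i$. Since $\rho\mu>1/2$, the last claim follows. ■

## B. PROOF OF THEOREM 2

By (15), it suffices to estimate $\tau$.

**(a)** We have $G(1)\ge1/d>\varepsilon^2$, so $\tau\ge2$. Also $\varepsilon^2\tau^2\ge1/d$, so $\varepsilon^2\tau\ge\varepsilon/\sqrt d$. The case $d=2$ shows that $\tau\ge2$ on paths and stars.

**(b) Construction.** Let $m=\min(N,\lceil\varepsilon^{-2/3}\rceil)$. Choose a spanning tree and a subtree with $m$ nodes, called the core. Let $n_k$ be one plus the degree of $k$ in the core.

Give each core edge the symmetric weight $1/(2\max(n_k,n_\ell))$, and put the remaining weight on the diagonal. Every other node gives weight $1/2$ to itself and $1/2$ to its tree neighbor toward the core.

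The core block $W$ is symmetric, with eigenvalues in $[0,1]$. For a core node $k$, set $y=e_k-\mathbb 1/m$. The spectral decomposition and convexity give

$$\sum_{t\ge0}\|W^ty\|^2\le y^{\mathsf T}(I-W)^+y\le\max_\ell\,(e_k-e_\ell)^{\mathsf T}(I-W)^+(e_k-e_\ell).$$

The last form is the effective resistance between $k$ and $\ell$. On a tree it is the sum of the inverse weights along the path joining them. It is therefore at most $4\sum_kn_k\le12m$, an estimate analogous to the hitting-time bound in [18]. Thus

$$\sum_{t=0}^L\|W^te_k\|^2\le12m+2L/m\qquad(L\ge1).$$

Now start the walk outside the core. Its probabilities at nodes outside the core are binomial, so each is at most $t^{-1/2}$, and so is the sum of their squares. Inside the core, its law is a mixture, of total mass at most one, of delayed walks from the entry node. By convexity,

$$G(L)\le2\sqrt L+12m+2L/m.$$

Take $L=\lceil17/(\varepsilon^2m)\rceil$. Since $m^3\le8\varepsilon^{-2}$, we have $L\ge m^2$. Hence $G(L)\le16L/m<\varepsilon^2L^2$.

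This strict inequality survives mixing $A$ with a small multiple of the Metropolis matrix of the whole graph, which makes $A$ primitive. Since $\varepsilon^2m\le1$, we obtain $\varepsilon^2\tau\le18/m$.

**Converse on the path.** Label the nodes $1,\dots,N$ in order. Every irreducible walk on a path is reversible. Let $\xi_t$ be the stationary walk.

As in [19], expand the position function in eigenvectors and use $1-\lambda^t\le t(1-\lambda)$ for $\lambda\in[-1,1]$. This gives

$$\mathbb E(\xi_t-\xi_0)^2\le t\,\mathbb E(\xi_1-\xi_0)^2\le t.$$

With probability at least $3/4$, the walk is therefore within $2\sqrt t$ of its start. That interval contains at most $5\sqrt t$ nodes. Cauchy–Schwarz gives $\sum_kr_k\|A^te_k\|^2\ge1/(9\sqrt t)$, so $G(t)\ge\sqrt t/9$.

It follows that $\varepsilon^2\tau\ge c\varepsilon^{2/3}$. We also have $\varepsilon^2\tau\ge\|r\|^2\ge1/N$.

**(c) Converse on the star.** Let $a$ be the smallest weight that a leaf gives to the hub. The walk from that leaf stays there for $\lfloor1/(2a)\rfloor$ steps with probability at least $1/2$. Also $r_{\rm hub}\ge a(1-r_{\rm hub})$, so $r_{\rm hub}\ge a/2$. Together with (13),

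$$G(t)\ge\tfrac14\min\big(t,\lfloor1/(2a)\rfloor\big),\qquad G(t)\ge\tfrac14a^2t.\tag{23}$$

If $A$ is doubly-stochastic, then $a\le1/(N-1)$. As $N\ge4$, this gives $\lfloor1/(2a)\rfloor\ge N/4$. Either $\tau\ge N/4$, or $\varepsilon^2\tau^2\ge\tau/4$. Both imply $\varepsilon^2\tau\ge1/4$.

For general $A$, use the first bound in (23) if $a<t^{-1/3}/2$, and the second otherwise. This gives $G(t)\ge t^{1/3}/16$, and hence $\varepsilon^2\tau\ge c\varepsilon^{4/5}$.

**Construction.** Set $a=\varepsilon^{2/5}$. Each leaf gives weight $a$ to the hub and $1-a$ to itself. The hub gives weight $1/N\le a^2$ to every node.

At time $t\ge1$, the walk has mass at most $a$ on the hub. Its mass on the leaves is uniform, apart from at most $(1-a)^t$ on the starting node. Hence $\|A^te_k\|^2\le2(1-a)^t+5a^2$, and $G(L)\le2/a+5a^2L$.

For $L=\lceil7a^{-3}\rceil$, this is at most $a^5L^2=\varepsilon^2L^2$. Thus $\varepsilon^2\tau\le8\varepsilon^{4/5}$. ■

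## C. PROOF OF THEOREM 3

By symmetry, the law of the scalar $u_{k,j}$ does not depend on $k$. We first show that there are absolute constants $c_1,C_1>0$, independent of $\alpha$, such that for large $i$ and $j\in[i/2,i]$,

$$\mathbb P(|u_{k,j}|\ge c_1\varepsilon\tau)\ge c_1,\qquad\mathbb E(u_{k,j})_-^2\le C_1^2\varepsilon^2\tau^2,\tag{24}$$

where $u_-=\max(-u,0)$. The first bound is Lemma 2(b), because (6) holds with $\kappa=4$ for every $\alpha$.

For the second, repeat the proof of Lemma 2(a) with $\kappa=4$, using the convex function $X_-$ in place of $\|X\|$. If $X_-\ge4(4|Y|+g)$, then $u<0$, and (8) gives $(X-s)_-=X_--(1-\alpha)g\le X_--g/8$. Otherwise $(X-s)_-\le X_-+g$. So (22) holds for negative parts. The rest of that proof uses only convexity and $u_-\le X_-+|Y|$.

Let $\bar u_j=\mathbb Eu_{k,j}$ and $p_j=\mathbb P(u_{k,j}<0)$. By (8)–(9),

$$\bar u_{j+1}=\bar u_j+\varepsilon(p_j-\alpha).$$

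Fix $\alpha$ so small that $c_1(c_1-2\alpha)-C_1\sqrt{2\alpha}-\alpha\ge c_1^2/2$. There are two cases.

- If $p_j\le2\alpha$, then (24) and Cauchy–Schwarz give $\bar u_j\ge\varepsilon\tau[c_1(c_1-2\alpha)-C_1\sqrt{2\alpha}]$. Hence $\bar u_{j+1}\ge c_1^2\varepsilon\tau/2$.
- If $p_j>2\alpha$, then $\bar u_{j+1}\ge\bar u_j+\alpha\varepsilon$.

By Lemma 2(a), $\bar u_j$ is bounded on $[i/2,i]$ uniformly in large $i$. So the first case occurs at some $j\in[i/2,i)$. After its last occurrence, the mean only increases. Hence $\bar u_i\ge c_1^2\varepsilon\tau/2$.

By (11), $\mathbb E\,\Pi x_{k,j}\ge c_1^2\varepsilon\tau/(4\rho j)$ for all $k$ and all $j$ beyond a fixed time. The earlier iterates are bounded and have total weight $o(1/i)$. Therefore

$$\liminf_i\rho i\,\mathbb E\,\Pi(\hat w_i-w^o)\ge c_1^2\varepsilon\tau/4.$$

Finally, $(\alpha\varepsilon,0)$ is a subgradient of $J$ at $w^o$. So $J(w)-J(w^o)\ge\alpha\varepsilon\,\Pi(w-w^o)$ for all $w$, and (16) follows. ■

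## D. PROOF OF THEOREM 4

In this appendix, $C$ depends only on $\Lambda$, and $o(1)$ refers to $N\to\infty$. We equip $\mathbb R^N$ with the inner product $\langle x,y\rangle=N^{-1}\sum_kx_ky_k$ and its norm.

**Step 1: scaling.** Set $\eta=1/(3N^2)$, $R^2=3N/32$ and $\lambda=\varepsilon/(2R\eta)$. Then $\lambda^2=2\Lambda^3$. The vector $\phi_j=(u_{k,j}/R)_k$ satisfies

$$\phi_j=A\big(\phi_{j-1}-\eta\lambda\,\mathrm{sgn}\,\phi_{j-1}-\xi_j\big),\tag{25}$$

where $\mathrm{sgn}\,0=1$. Given the past, the entries of $\xi_j$ are independent, centered and bounded by $1/R$. Their variances are $2\eta N(1+o(1))$, uniformly.

On the ring, $G(t)\le C(\sqrt t+t/N)$, so $\tau\le CN^2$. Lemma 2(a) then gives $\mathbb E\|\phi_j\|^2\le C$ on $[i/2,i]$ for large $i$.

Choose $i=i_N\ge N^3$ so large that this bound holds and the terms of (10) that vanish with $i$ are $o(1/N)$. Choose it also so that $\rho Ni\,\mathrm{ER}_k(i)$ is within $1/N$ of its upper limit, or of its lower limit. By (10) and symmetry,

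$$\rho Ni\,\mathrm{ER}_k(i)=\frac1{16}+\frac\lambda{32}\,\mathbb E\langle\mathbb 1,|\phi_i|\rangle+o(1).\tag{26}$$

Fix an integer $T\ge1$ and put $K=T^4$. We study the last $T/\eta$ steps before time $i$.

**Step 2: high frequencies.** Let $\chi_m$, $m\in\mathbb Z$, be the real orthonormal Fourier basis of $L^2[0,1]$, with $\chi_m$ of frequency $|m|$. Sampled at the points $k/N$, these functions are eigenvectors of $A$. The eigenvalues of $A$ are

$$p_m=\frac{1+2\cos(2\pi m/N)}3,\qquad -N/2<m\le N/2.$$

They satisfy $1-|p_m|\ge8\eta m^2$. For fixed $m$, we have $(1-p_m)/\eta\to(2\pi m)^2$.

Let $P$ project onto the modes $|m|\le K$. Apply $I-P$ to (25) and unroll from time $\lceil i/2\rceil$. The initial term vanishes because $i\ge N^3$. The drift has norm at most $\lambda/(8K^2)$. The noise has second moment at most $C\sum_{|m|>K}m^{-2}$. Hence, for large $N$ and throughout the last $T/\eta$ steps,

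$$\mathbb E\|(I-P)\phi_j\|^2\le C/K.\tag{27}$$

**Step 3: a smooth comparison.** Let $\omega(x)=\sqrt{x^2+1/K}$. Start $\hat\phi$ from $P\phi$ at time $i-T/\eta$, and set

$$\hat\phi_j=AP\big(\hat\phi_{j-1}-\eta\lambda\,\omega'(\hat\phi_{j-1})-\xi_j\big).$$

For real $x,y$, convexity gives

$$(x-y)(\mathrm{sgn}\,x-\omega'(y))\ge|x|-|y|+\omega(y)-\omega(x)\ge-K^{-1/2}.$$

Since $AP$ is a contraction, the difference $D_j=P\phi_j-\hat\phi_j$ satisfies

$$\|D_j\|^2\le\|D_{j-1}\|^2+2\eta\lambda\big(K^{-1/2}+2\|(I-P)\phi_{j-1}\|\big)+4\eta^2\lambda^2.$$

Summing and using (27),

$$\mathbb E\|\phi_i-\hat\phi_i\|^2\le CTK^{-1/2}+o(1)=C/T+o(1).\tag{28}$$

**Step 4: the diffusion limit.** For $b\in\mathbb R^{2K+1}$, write $\varphi_b=\sum_{|m|\le K}b_m\chi_m$ and

$$F(b)=\frac12\sum_{|m|\le K}(2\pi m)^2b_m^2+\lambda\int_0^1\omega(\varphi_b).$$

This function is convex and has a Lipschitz gradient.

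Consider the coefficient vector $b$ of $\hat\phi_j$. Its increments have conditional mean $\eta(-\nabla F(b)+o(1))$ and conditional covariance $\eta(2I+o(1))$, and their size tends to zero. All three statements hold uniformly for bounded $b$. Its initial second moment is at most $C$, so every subsequence has a further subsequence along which the initial law converges.

These are the hypotheses of the diffusion approximation theorem [20, Thm. 7.4.1]. Along such a subsequence, the final coefficients converge in law to $b(T)$, where

$$db=-\nabla F(b)\,dt+\sqrt2\,dB,\qquad\mathbb E\|b(0)\|^2\le C,$$

and $B$ is a standard Brownian motion. By (28), the final second moments are bounded by $C$. Consequently $\mathbb E\|b(T)\|^2\le C$, and $\mathbb E\langle\mathbb 1,|\hat\phi_i|\rangle\to\mathbb E\int|\varphi_{b(T)}|$.

**Step 5: the equilibrium law.** Let $\pi_K\propto e^{-F}$. Take as reference Lebesgue measure for $b_0$ and independent $\mathcal N(0,(2\pi m)^{-2})$ laws for $b_m$, $m\ne0$. Relative to this reference, $\pi_K$ has unnormalized density

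$$\exp\Big(-\lambda\int_0^1\omega(\varphi_b)\Big)\le e^{-\lambda|b_0|}.$$

Under the reference measure, $\sum_{m\ne0}b_m\chi_m$ converges in $L^2[0,1]$. Its law is that of $\beta-\int\beta$, where $\beta$ is a standard Brownian bridge.

Let $K\to\infty$ and apply dominated convergence, with dominating function $e^{-\lambda|b_0|}(1+\sum_mb_m^2)$. The second moments of $\pi_K$ stay bounded, and after a shift of $b_0$ we get

$$\mathbb E_{\pi_K}\int_0^1|\varphi_b|\ \longrightarrow\ -\frac{\mathcal Z'(\lambda)}{\mathcal Z(\lambda)},\qquad\mathcal Z(\lambda)\triangleq\int_{\mathbb R}\mathbb E\,e^{-\lambda\int_0^1|x+\beta(y)|\,dy}\,dx.\tag{29}$$

By the Feynman–Kac formula, $\mathcal Z(\lambda)=\sqrt{2\pi}\,\mathrm{Tr}\,e^{-H}$, where $H=-\frac12\,d^2/dx^2+\lambda|x|$. Rescaling $x$ shows that $H$ has eigenvalues $(\lambda^2/2)^{1/3}\gamma_n=\Lambda\gamma_n$. The limit in (29) is therefore $\Psi(\Lambda)/\lambda$.

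**Step 6: convergence to equilibrium.** For a convex potential, the Langevin diffusion satisfies the dimension-free bound [21, Chs. 4 and 11]

$$\mathrm{KL}\big(\mathrm{law}\,b(T)\,\|\,\pi_K\big)\le\frac{W_2^2(\mathrm{law}\,b(0),\pi_K)}{2T},$$

where $W_2$ is the quadratic Wasserstein distance. By the second-moment bounds, the right side is at most $C/T$. Pinsker's inequality then bounds the total variation distance by $CT^{-1/2}$.

Since $\int|\varphi_b|\le\|b\|$ has bounded second moment under both laws, its two expectations differ by at most $CT^{-1/4}$. Combining this with (28), every limit point of $\mathbb E\langle\mathbb 1,|\phi_i|\rangle$ lies within $CT^{-1/4}$ of $\mathbb E_{\pi_K}\int|\varphi_b|$.

Letting $T\to\infty$ and using (29) gives $\lambda\,\mathbb E\langle\mathbb 1,|\phi_i|\rangle\to\Psi(\Lambda)$. Substitution into (26) proves (18). ■
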